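\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Cascades of one-sided asymptotically mean stationary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which one-sided asymptotically mean stationary (AMS) channels can be cascaded. Over standard alphabets, a channel yields an AMS cascade after every AMS channel if and only if it is AMS and has fading memory. For a countable input alphabet, fading memory means that the stationary means forget the remote past of the input in total variation. The same question is solved for recurrent AMS channels and for quasi-stationary channels. Contrary to a published statement, none of these three classes is stable under cascading: over every finite-alphabet stationary ergodic intermediate source of positive entropy, two channels belonging to all three classes can be cascaded so that an error frequency oscillates almost surely between $0$ and $1$. Nevertheless, every finite cascade of AMS channels with countable intermediate alphabets, fed by an AMS source, has a stationary mean on measurable rectangles.
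\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

A communication system is usually a cascade of channels, for instance a coder, one or several noisy links and a decoder. Its long-run behaviour is governed by the ergodic theorem, which holds for all bounded measurements exactly when the joint input/output process is asymptotically mean stationary (AMS). It is therefore important to know whether this property passes from the stages of a cascade to the whole.

For two-sided channels it does \cite{FGK81}. For one-sided channels, the main result of \cite{Simon13} states that stationary, quasi-stationary, recurrent AMS (R-AMS) and AMS channels form an increasing hierarchy of classes, each stable under cascading. It is shown below that stability fails for the last three classes and that the last inclusion fails too. The present paper replaces these statements by necessary and sufficient conditions. All alphabets are standard.
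\begin{itemize}
\item \emph{Second stage.} A channel can follow every AMS channel, the cascade being AMS, if and only if it is AMS with fading memory. The channels which can follow every R-AMS channel, or every quasi-stationary channel, are characterized as well. This gives, inside each of the three classes, the largest subclass which is stable under cascading and contains the single-letter codes (Proposition~\ref{PropSecond}).
\item \emph{First stage.} An AMS channel with countable output alphabet can precede every AMS channel if and only if its AMS inputs have fading memory of their outputs (Proposition~\ref{PropFirst}).
\item \emph{Intermediate source.} All cascades of two AMS channels passing through a given finite-alphabet stationary ergodic source have an AMS hookup if and only if this source has zero entropy rate (Proposition~\ref{PropCounter}).
\item \emph{Arbitrary AMS stages.} If the intermediate alphabets are countable, the Ces\`aro limits defining the stationary mean exist on all measurable rectangles, for every finite cascade of AMS channels and every AMS source (Proposition~\ref{PropMean}).
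\end{itemize}

Section~\ref{SecRelated} discusses earlier work and Section~\ref{SecModel} fixes the notation. Section~\ref{SecSources} collects lemmas on AMS sources. Fading memory is defined in Section~\ref{SecChannels}. Section~\ref{SecClass} identifies a family of sources on which the AMS property of a channel can be tested, and restores the hierarchy, up to a null modification, for countable input alphabets. The characterizations are proved in Section~\ref{SecCascades} and the counterexample is built in Section~\ref{SecCounter}. Section~\ref{SecMean} deals with the stationary mean of a cascade.

\section{Related works}\label{SecRelated}

The basic theory of AMS sources is in \cite{GK80} and \cite{Gray09}. For two-sided channels, \cite{FGK81} shows that the AMS property can be tested on stationary sources and is preserved by cascading. Cascades of stationary channels are treated in \cite{Gray11}, and \cite{KR81} shows that Markov channels are AMS in both the one-sided and the two-sided settings.

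The closest work is \cite{Simon13}, whose definitions are kept here. In the numbering of its arXiv version, Proposition~\ref{PropClass} below contradicts the inclusion of R-AMS channels in AMS channels (its Proposition~3) and the reduction to stationary sources (its Proposition~6). Proposition~\ref{PropCounter} contradicts its Propositions~9, 11 and~12 on cascades. The arguments of \cite{Simon13} for AMS channels identify the tail of a hookup with the hookup of the tails. However, the tail $\sigma$-field of a product can be larger than the product of the tail $\sigma$-fields; a related pitfall in filtering is analyzed in \cite{vH12}. The argument for quasi-stationary cascades, on which the R-AMS case rests, merges two distinct integration variables when it applies Fubini's theorem.

Several known ideas are used. The first condition in the definition of fading memory is an averaged form, imposed on the stationary mean, of the decreasing input memory assumed in the coding theorems of \cite{Pf71} and \cite{KW72}. Two conditionally independent pasts with a common future are used in \cite{BHR02} to produce asymptotic pairs in systems of positive entropy. That paper also derives the convergence of conditional squares on rectangles from the martingale theorem. The entropy computation of Section~\ref{SecMean} is a variant of the one behind Pinsker's formula \cite{Parry69}.

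\section{Sources and Channels}\label{SecModel}

Sequences are indexed by $\N=\{0,1,\dots\}$ unless they are said to be two-sided. The letter $T$ denotes the shift on any sequence space and on products of such spaces, and $T\mu=\mu\circ T^{-1}$. A set $F$ is invariant if $T^{-1}F=F$. The notation $x_i^j$ stands for $(x_i,\dots,x_j)$, and $w^+=w_0^\infty$ when $w$ is two-sided. Distributions and regular conditional distributions are written $P_X$ and $P_{Y|X}$. The total variation norm is $\|\cdot\|$.

A source on $A$ is a random element of $A^\N$, or its distribution. A channel $[A,\nu,B]$ is a probability kernel $x\mapsto\nu(x)=\nu(x,\cdot)$ from $A^\N$ to $B^\N$. For a measure $\mu$ and a kernel $\nu$, the hookup $\mu\nu$ is the measure $\mu(dx)\nu(x,dy)$. A kernel is also regarded as a kernel on any larger input space, the additional coordinates being ignored. The cascade of $[A,\nu,B]$ and $[B,\nu',C]$ is
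$$
\nu\nu'(x)=\int\nu'(y)\,\nu(x,dy).
$$
A single-letter code is a deterministic channel $y_n=c(x_n)$ with $c$ measurable.

The mass of the singular part of $\alpha$ with respect to $\gamma$ is
$$
s(\alpha|\gamma)=\sup\{\alpha(F):\gamma(F)=0\}.
$$
It does not increase when the same measurable map is applied to both measures. The Lebesgue decomposition can be chosen measurably \cite[Chapter~1]{Kal17}: if $\alpha,\gamma$ are probability kernels into a standard space, there is a jointly measurable set $N$ whose sections satisfy $\gamma(u,N_u)=0$ and $\alpha(u)\ll\gamma(u)$ outside $N_u$.

Write $\alpha\prec\gamma$ if the nonincreasing sequence $s(T^n\alpha|T^n\gamma)$ tends to $0$. This relation is transitive. Indeed, if $\alpha\prec\gamma$ and $\epsilon>0$, there are $k$ and $c$ such that $T^k\alpha(F)\le\epsilon+c\,T^k\gamma(F)$ for all $F$, and then $s(T^n\alpha|T^n\gamma')\le\epsilon+c\,s(T^n\gamma|T^n\gamma')$ for $n\ge k$.

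\begin{lemma}\label{LemSing}
Let $U,V$ be random elements of standard spaces and let $\mathcal F\supset\sigma(U)$ be a $\sigma$-field. Put $M=P_{V|\mathcal F}$ and $M'=P_{V|U}$. For every probability $m$ and every probability kernel $\lambda$:
\begin{enumerate}
\item[(a)] $s(P_{UV}|m\lambda)\le s(P_U|m)+\E\,s(M|\lambda(U))$;
\item[(b)] $\E\,s(M|\lambda(U))\le\E\,s(M|M')+s(P_{UV}|m\lambda)$;
\item[(c)] $\E\,s(M|M')\le\E\,s(M|\lambda(U))$;
\item[(d)] if $\mathcal F=\sigma(U,K)$ with $K$ countably valued, then $M\ll M'$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $m\lambda(F)=0$, then $\lambda(u,F_u)=0$ outside an $m$-null set. The probability that $U$ lies in this set is at most $s(P_U|m)$, and otherwise $M(F_U)\le s(M|\lambda(U))$.

(b) Choose $N$ with $\lambda(U,N_U)=0$ and $M'\ll\lambda(U)$ outside $N_U$, as above. Then $s(M|\lambda(U))\le s(M|M')+M(N_U)$. Moreover $\E\,M(N_U)=P_{UV}(N)$ and $m\lambda(N)=0$.

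(c) Choose $N$ with $M'(N_U)=0$ and $\lambda(U)\ll M'$ outside $N_U$. Since $\E\,M(N_U)=\E\,M'(N_U)$, also $M(N_U)=0$ a.s. If $M'(F)=0$, then $F\setminus N_U$ is $\lambda(U)$-null, so that $M(F)\le s(M|\lambda(U))$.

(d) One has $M'=\sum_kP(K=k|U)\,P_{V|U,K=k}$, and $P(K=k|U)>0$ a.s.\ on $\{K=k\}$.
\end{proof}

\section{Stability Properties of Sources}\label{SecSources}

\begin{definition}
A probability $\mu$ is stationary if $T\mu=\mu$. It is AMS if $\overline\mu(F)=\lim_N\frac1N\sum_{n<N}\mu(T^{-n}F)$ exists for every measurable $F$. The stationary probability $\overline\mu$ is then its stationary mean. The probability $\mu$ is R-AMS if moreover $\mu\ll\overline\mu$.
\end{definition}

Being R-AMS is equivalent to being recurrent and AMS \cite[Theorem~7.4]{Gray09}, and also to being dominated by some stationary probability. If $\mu$ is AMS, $\hat\mu$ denotes the two-sided stationary extension of $\overline\mu$.

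The following facts from \cite{GK80} are used. A probability $\mu$ is AMS if and only if the ergodic averages of every bounded measurable function converge $\mu$-a.e. It is AMS if and only if there is a stationary probability $m$ such that every invariant $m$-null set is $\mu$-null.

The AMS property is thus preserved by passing to an absolutely continuous probability. It is also preserved by mixtures and by maps commuting with $T$. If two processes a.s.\ agree from some time on, then $\|T^nP_X-T^nP_{X'}\|\to0$, so if one is AMS the other is AMS with the same mean.

The next lemma is known (\cite{GK80} and \cite[Lemma~1]{Sch08}). A short proof is included.

\begin{lemma}\label{LemAMS}
If $\mu$ is AMS, then $\mu\prec\overline\mu$ and $\|\frac1N\sum_{n<N}T^n\mu-\overline\mu\|\to0$.
\end{lemma}

\begin{proof}
Let $F$ be a $\overline\mu$-null set carrying the singular parts of all the $T^n\mu$. The set $\limsup_nT^{-n}F$ is invariant and $\overline\mu$-null, hence $\mu$-null. Therefore $s(T^n\mu|\overline\mu)=\mu(T^{-n}F)\to0$. For large $k$, $T^k\mu$ is thus close in norm to a measure $f\overline\mu$. The Ces\`aro means of $T^n(f\overline\mu)$ converge in norm, by the $L^1$ ergodic theorem for $(\hat\mu,T^{-1})$. Hence those of $T^n\mu$ form a Cauchy sequence.
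\end{proof}

One-sided AMS sources are related to two-sided ones as follows.

\begin{definition}
Let $Y$ be an AMS source on $B$ with distribution $\eta$. A \emph{lift} of $Y$ is a random element $W$ of $B^\Z$ such that
\begin{itemize}
\item a.s., $W_n=Y_n$ for all large $n$;
\item $P_W$ has a density with respect to $\hat\eta$ which depends only on $w^+$;
\item $W$ and $Y$ are conditionally independent given $W^+$.
\end{itemize}
When another process $Z$ is given with $Y$, the lift is taken so that $W\to Y\to Z$ is a Markov chain.
\end{definition}

\begin{lemma}\label{LemLift}
Every AMS source has a lift.
\end{lemma}

\begin{proof}
Let $N_k$ be an $\overline\eta$-null set carrying the singular part of $T^k\eta$. By Lemma~\ref{LemAMS}, $K=\min\{k:T^kY\notin N_k\}$ is a.s.\ finite. The measure $P(K=k,\,T^kY\in\cdot)$ has a density $h_k$ with respect to $\overline\eta$. On $\{K=k\}$, keep $Y_k^\infty$ and redraw the first $k$ letters from their conditional distribution under $\overline\eta$ given the others. The resulting sequence $Y'$ has density $\sum_kh_k\circ T^k$ with respect to $\overline\eta$. Finally draw $W$ from the conditional distribution of $\hat\eta$ given $w^+=Y'$.
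\end{proof}

For a countable alphabet, the construction can be made independent of the source.

\begin{lemma}\label{LemUniversal}
Let $B$ be countable. There are a measurable map $\phi:B^\N\to B^\N$ and a probability kernel $\pi$ from $B^\N$ to $B^\Z$ such that:
\begin{enumerate}
\item $\phi(y)$ and $y$ differ in finitely many places, and $\phi(y)=y$ a.e.\ for every stationary source;
\item $P_{\phi(Y)}\ll\overline{P_Y}$ for every AMS source $Y$;
\item for every stationary $\eta$, $\pi(y)$ is a version of the conditional distribution of $\hat\eta$ given $w^+=y$.
\end{enumerate}
In particular, for every AMS source $Y$, a sequence drawn from $\pi(\phi(Y))$ is a lift of $Y$.
\end{lemma}

\begin{proof}
See \ref{AppUniversal}.
\end{proof}

\section{Stability Properties of Channels}\label{SecChannels}

\subsection{Stationarity and Domination}

\begin{definition}[\cite{Simon13}]
A channel $\nu$ is \emph{stationary} if $\nu(Tx)=T\nu(x)$ $\mu$-a.e.\ for every stationary source $\mu$. It is \emph{quasi-stationary} (resp.\ \emph{R-AMS}, \emph{AMS}) if $\mu\nu$ is stationary (resp.\ R-AMS, AMS) whenever $\mu$ is.
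\end{definition}

Stationary channels are quasi-stationary. Quasi-stationary channels are R-AMS, because $\mu\ll\overline\mu$ implies $\mu\nu\ll\overline\mu\nu$.

Let $\eta$ be stationary and let $\kappa$ be a probability kernel from $B^\Z$ to $C^\N$. Since $T$ is invertible on $B^\Z$, the hookup $\hat\eta\kappa$ is stationary if and only if
\begin{equation}\label{EqEquiv}
\kappa(Tw)=T\kappa(w)\quad\hat\eta\text{-a.e.}
\end{equation}

\begin{definition}
A channel $[B,\nu,C]$ is \emph{dominated} if, for every stationary source $\eta$, there is a probability kernel $\kappa$ satisfying \eqref{EqEquiv} such that $\nu(w^+)\ll\kappa(w)$ $\hat\eta$-a.e.
\end{definition}

A stationary channel is dominated, with $\kappa(w)=\nu(w^+)$.

\subsection{Fading Memory}

Let $(Y,Z)$ be an AMS process on $B\times C$ and let $\eta=P_Y$. Let $(\overline Y,\overline Z)$ be the two-sided stationary process extending its stationary mean. Denote by $\kappa(w)$ the conditional distribution of $\overline Z_0^\infty$ given $\overline Y=w$, and by $\kappa^+(y)$ its conditional distribution given $\overline Y_0^\infty=y$. The kernel $\kappa$ satisfies \eqref{EqEquiv}, and $\kappa^+$ is the quasi-stationary mean of \cite{Simon13}. Put
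$$
\beta_n=\int\|T^n\kappa(w)-T^n\kappa^+(w^+)\|\,d\hat\eta,
\qquad
\delta_{k,n}=\E\,s\big(P_{T^nZ|Y}\,\big|\,P_{T^nZ|T^kY}\big).
$$
By stationarity,
\begin{equation}\label{EqBeta}
\beta_n=\int\big\|\kappa-\E_{\hat\eta}[\kappa\,|\,w_{-n}^\infty]\big\|\,d\hat\eta .
\end{equation}

\begin{definition}
The process $Z$ has \emph{fading memory} of $Y$ if
\begin{enumerate}
\item[(F1)] $\lim_n\beta_n=0$;
\item[(F2)] $\lim_n\delta_{k,n}=0$ for every $k$.
\end{enumerate}
A channel is \emph{F-AMS} if it is AMS and if, for every AMS input, the output has fading memory of the input.
\end{definition}

{\bf Remarks:}
\begin{itemize}
\item If $B$ is countable, then $\delta_{k,n}=0$ by Lemma~\ref{LemSing}(d). Fading memory then reduces to (F1), which involves only the stationary mean.
\item In general (F1) does not imply (F2). If $V$ is uniform on $[0,1]$, $Y=(V,0,0,\dots)$ and $Z=(V,V,\dots)$, then $\beta_n=0$ and $\delta_{1,n}=1$.
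\item (F1) holds if the information $I(\overline Y_{-\infty}^{-1};\overline Z_n^\infty|\overline Y_0^\infty)$ is finite for some $n$. By the chain rule and stationarity it equals $\sum_{j\ge n}I(\overline Y_{-1};\overline Z_j^\infty|\overline Y_0^\infty)$, so it tends to $0$ and Pinsker's inequality applies.
\end{itemize}

\begin{lemma}\label{LemBeta}
Let $(Y,Z)$ be AMS and let $W$ be a lift of $Y$. If $(W,Z)$ is AMS on $B^\Z\times C^\N$, then its stationary mean is $\hat\eta\kappa$ and (F1) holds.
\end{lemma}

\begin{proof}
A stationary probability on $B^\Z\times C^\N$ is determined by the distribution of $(w^+,z)$. The processes $(W^+,Z)$ and $(Y,Z)$ have the same mean. This proves the first statement.

By the definition of a lift, $P_{WZ}=\hat\eta\lambda$ for a finite kernel $\lambda$ which depends only on $w^+$. Therefore
$$
\frac1N\sum_{n<N}T^nP_{WZ}=\hat\eta\Lambda_N,
\qquad
\Lambda_N(w)=\frac1N\sum_{n<N}T^n\lambda(T^{-n}w),
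$$
and $\Lambda_N$ depends only on $w_{-N}^\infty$. Conditional expectation given $w_{-N}^\infty$ fixes $\Lambda_N$ and contracts the norm $\int\|\cdot\|\,d\hat\eta$. Hence, by \eqref{EqBeta} and Lemma~\ref{LemAMS},
$$
\beta_N\le2\int\|\kappa-\Lambda_N\|\,d\hat\eta=2\,\|\hat\eta\kappa-\hat\eta\Lambda_N\|\longrightarrow0 .
$$
\end{proof}

\section{Classification of channels}\label{SecClass}

Stationary sources do not suffice to test the AMS property of a one-sided channel. Sources which become stationary after finitely many letters do.

\begin{proposition}\label{PropClass}
\begin{enumerate}
\item A channel $[A,\nu,B]$ is AMS if and only if $\mu\nu$ is AMS for every source $\mu$ such that $T^k\mu$ is stationary and ergodic for some $k\ge0$.
\item For each $k\ge0$, there is a binary stationary channel $\nu$ which is not AMS, although $\mu\nu$ is AMS whenever $T^k\mu$ is stationary.
\item Let $A$ be countable and let $\phi$ be given by Lemma~\ref{LemUniversal}. If $\mu\nu$ is AMS for every stationary ergodic $\mu$, then the channel $x\mapsto\nu(\phi(x))$ is AMS. If $\nu$ is dominated, this channel is F-AMS.
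\end{enumerate}
\end{proposition}

\begin{proof}
1) Necessity is clear. Conversely, let $\mu$ be AMS and let $\rho_k(y)$ be the conditional distribution under $\mu$ of $x_0^{k-1}$ given $T^kx=y$. Let $\mu_k$ be the source obtained by drawing $y$ from $\overline\mu$ and prefixing a word drawn from $\rho_k(y)$. By the ergodic decomposition of $\overline\mu$, the source $\mu_k$ is a mixture of test sources, so $\mu_k\nu$ is AMS. Moreover $s(\mu|\mu_k)\le s(T^k\mu|\overline\mu)\to0$. Hence $\mu\ll\sum_k2^{-k-1}\mu_k$, and $\mu\nu$ is dominated by the AMS probability $\sum_k2^{-k-1}\mu_k\nu$.

2) Let $x^*=0^k1000\dots$ Let $\nu$ send $x^*$ to a sequence in which the frequency of $1$ does not exist, and every other input to $000\dots$ The atoms of a stationary probability are periodic, whereas $x^*$, its preimages and $T^kx^*$ are not. So $\nu$ is stationary, and $\mu(\{x^*\})=0$ whenever $T^k\mu$ is stationary. The point mass at $x^*$ is AMS and its hookup is not.

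3) Let $X$ be AMS with distribution $\mu$ and draw $Y$ from $\nu(\phi(X))$. The distribution of $(\phi(X),Y)$ is dominated by $\overline\mu\nu$, which is AMS by ergodic decomposition. Hence $(X,Y)$ is AMS. If $\nu$ is dominated, draw the lift $W$ from $\pi(\phi(X))$. Then $P_{WY}=P_W\nu\ll\hat\mu\kappa$ for a kernel $\kappa$ such that $\hat\mu\kappa$ is stationary. So $(W,Y)$ and $(X,Y)$ are AMS, and Lemma~\ref{LemBeta} gives (F1). Condition (F2) holds because $A$ is countable.
\end{proof}

For countable input alphabets, the hierarchy of \cite{Simon13} therefore holds after modifying the channel on a set which is null for all stationary sources. In the same sense, stationary, dominated and F-AMS channels form a second hierarchy. The next section shows that its classes are stable under cascading.

\section{Cascades of Channels}\label{SecCascades}

The characterizations derive from the following statement on processes.

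\begin{proposition}\label{PropCriterion}
Let $(Y,Z)$ be AMS. The following statements are equivalent:
\begin{enumerate}
\item $Z$ has fading memory of $Y$;
\item $(X,Y,Z)$ is AMS for every process $X$, on any standard alphabet, such that $(X,Y)$ is AMS and $X\to Y\to Z$ is a Markov chain.
\end{enumerate}
\end{proposition}

\begin{proof}
(1)$\Rightarrow$(2). Put $P_1=P_{XY}$, $P_2=P_{YZ}$ and $J^+=\overline{P_1}\kappa^+$. Let $J$ be the restriction to nonnegative times of $\hat P_1\kappa$. By \eqref{EqEquiv}, $J$ is stationary, and
$$
\|T^nJ^+-J\|=\|T^nJ^+-T^nJ\|\le\beta_n .
$$
Let $F$ be invariant with $J(F)=0$. It is enough to show that $P_{XYZ}(F)=0$. By (F1), $J^+(F)=0$.

Fix $k\le n$ and put $U=T^k(X,Y)$, $V=T^nZ$ and $\lambda=T^{n-k}\kappa^+$. The map $(u,v)\mapsto(T^{n-k}u,v)$ sends $P_{UV}$ to $T^nP_{XYZ}$ and $\overline{P_1}\lambda$ to $T^{n-k}J^+$. Since $F$ is invariant, $P_{XYZ}(F)\le s(P_{UV}|\overline{P_1}\lambda)$. Lemma~\ref{LemSing}(a) with $\mathcal F=\sigma(X,Y)$ and the Markov property give
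$$
P_{XYZ}(F)\le s(T^kP_1|\overline{P_1})+\E\,s\big(P_{T^nZ|Y}\,\big|\,\lambda(T^kY)\big).
$$
Apply Lemma~\ref{LemSing}(b) to $T^kY$ and $T^nZ$, with $\mathcal F=\sigma(Y)$ and $m=\overline\eta$. The distribution of $(T^kY,T^nZ)$ and the hookup $\overline\eta\lambda$ are the images of $T^kP_2$ and $\overline{P_2}$ under one map. Hence
$$
P_{XYZ}(F)\le s(T^kP_1|\overline{P_1})+\delta_{k,n}+s(T^kP_2|\overline{P_2}).
$$
Let $n\to\infty$ and then $k\to\infty$. By (F2) and Lemma~\ref{LemAMS}, $P_{XYZ}(F)=0$.

(2)$\Rightarrow$(1). Let $\nu=P_{Z|Y}$ and let $W$ be a lift of $Y$. Let $\xi=(\xi_j)_{j\in\Z}$ be i.i.d.\ uniform on $[0,1]$ and independent of $W$, with distribution $\ell$. The spaces being standard, the pair $(W,Y)$ can be realized with $Y$ a measurable function of $(W,\xi_0)$. Given $(W,\xi)$, draw $Z$ from $\nu(Y)$. Define
$$
X_n=T^n(W,\xi)\in(B\times[0,1])^\Z,\qquad n\ge0 .
$$
The distribution of $(W,\xi)$ is dominated by the stationary probability $\hat\eta\otimes\ell$. So $(X,W^+)$ is AMS, and then so is $(X,Y)$. By (2), the distribution $R$ of $(W,\xi,Z)$ is AMS. Lemma~\ref{LemBeta} gives (F1).

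Under $T^nR$, the coordinates $\xi_j$ with $j>-n$ are i.i.d.\ uniform and independent of $(w,z)$. Together with Lemma~\ref{LemBeta}, this shows that $\overline R=(\hat\eta\otimes\ell)\kappa$. Apply Lemma~\ref{LemSing}(b) with $U=T^n(W,\xi)$, $V=T^nZ$ and $\mathcal F=\sigma(U)=\sigma(W,\xi)$. By \eqref{EqEquiv},
$$
\E\,s\big(T^n\nu(Y)\,\big|\,T^n\kappa(W)\big)\le s(T^nR|\overline R)\longrightarrow0 .
$$
The integrand is nonincreasing in $n$, so $\nu(Y)\prec\kappa(W)$ a.s.

Let $\gamma_j(y)$ be the distribution of $j$ fixed letters followed by a sequence drawn from $\kappa^+(T^jy)$. For $n\ge j$,
$$
\int\|T^n\kappa(w)-T^n\gamma_j(w^+)\|\,d\hat\eta=\beta_{n-j},
$$
and the integrand is again nonincreasing in $n$. Since $P_W\ll\hat\eta$, it follows that a.s.\ $\kappa(W)\prec\gamma_j(W^+)$ for all $j$. For all large $j$, $\gamma_j(W^+)=\gamma_j(Y)$. Fix $k$. By transitivity, a.s.
$$
\nu(Y)\prec\gamma:=\sum_{j\ge k}2^{k-j-1}\gamma_j(Y).
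$$
The probability $\gamma$ is a function of $T^kY$. By Lemma~\ref{LemSing}(c) and bounded convergence, $\delta_{k,n}\le\E\,s(T^n\nu(Y)|T^n\gamma)\to0$. This is (F2).
\end{proof}

\begin{proposition}\label{PropSecond}
Let $[B,\nu',C]$ be a channel. Below, $\nu$ ranges over channels $[A,\nu,B]$ with $A$ an arbitrary standard alphabet.
\begin{enumerate}
\item $\nu\nu'$ is AMS for every AMS $\nu$ if and only if $\nu'$ is F-AMS.
\item $\nu\nu'$ is R-AMS for every R-AMS $\nu$ if and only if $\nu'$ is dominated.
\item $\nu\nu'$ is quasi-stationary for every quasi-stationary $\nu$ if and only if $\nu'$ is stationary.
\end{enumerate}
In each case, it is enough to let $\nu$ range over single-letter codes. The F-AMS (resp.\ dominated, stationary) channels form the largest class of AMS (resp.\ R-AMS, quasi-stationary) channels which is stable under cascading and contains the single-letter codes.
\end{proposition}

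\begin{proof}
1) Sufficiency follows from Proposition~\ref{PropCriterion}. Conversely, assume that $\nu\nu'$ is AMS for all single-letter codes $\nu$. The identity code shows that $\nu'$ is AMS. If $(X,Y)$ is AMS, use it as the source and let $\nu$ be the code $(a,b)\mapsto b$. The hookup with $\nu\nu'$ is the Markov chain $(X,Y,Z)$, which is thus AMS. By Proposition~\ref{PropCriterion}, $\nu'$ is F-AMS.

2) Let $\nu'$ be dominated and let $P=\mu\nu$ be R-AMS. Take $\kappa$ associated with the output marginal of $\overline P$. Then $P\nu'\ll\overline P\nu'$, and $\overline P\nu'$ is the restriction of $\hat P\nu'$ to nonnegative times. Moreover $\hat P\nu'\ll\hat P\kappa$, which is stationary. So $P\nu'$ and its marginal $\mu(\nu\nu')$ are R-AMS.

Conversely, let $\eta$ be stationary and let $W$ have distribution $\hat\eta$. Feed the stationary source $X_n=T^nW$, with alphabet $B^\Z$, to the code $w\mapsto w_0$ followed by $\nu'$. The hookup is a copy of $\hat\eta\nu'$, which is therefore R-AMS. Its stationary mean has the form $\hat\eta\kappa$ with $\kappa$ satisfying \eqref{EqEquiv}. From $\hat\eta\nu'\ll\hat\eta\kappa$ and Lemma~\ref{LemSing}(b), $\nu'(w^+)\ll\kappa(w)$ a.e.

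3) If $\nu'$ and $P$ are stationary, so is $P\nu'$. Conversely, the construction just used shows that $\hat\eta\nu'$ is stationary. By \eqref{EqEquiv}, $\nu'(Ty)=T\nu'(y)$ $\eta$-a.e.

For the last statement, let $\mathcal C$ be the class of AMS, R-AMS or quasi-stationary channels, and let $\mathcal C'$ be the class of $\nu'$ such that $\nu\nu'\in\mathcal C$ for all $\nu\in\mathcal C$. It contains the single-letter codes, and the identity code shows that $\mathcal C'\subset\mathcal C$. It is stable under cascading because $\nu(\nu'\nu'')=(\nu\nu')\nu''$. Since single-letter codes suffice as tests, every stable subclass of $\mathcal C$ containing them lies in $\mathcal C'$.
\end{proof}

The sources used to prove necessity have uncountable alphabets, even if $B$ and $C$ are finite. A failure with finite alphabets only is given in Section~\ref{SecCounter}.

Channels satisfying $\nu(Tx)=T\nu(x)$ for \emph{every} $x$ are AMS \cite{Gray11}, and so are Markov channels \cite{KR81}. Both forms are preserved when a single-letter code is put in front, so all these channels are F-AMS.

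The first stage of a cascade obeys the same criterion, with input and output exchanged.

\begin{proposition}\label{PropFirst}
Let $[A,\nu,B]$ be an AMS channel with $B$ countable. The following statements are equivalent:
\begin{enumerate}
\item $\nu\nu'$ is AMS for every AMS channel $[B,\nu',C]$, $C$ being any standard alphabet;
\item every AMS input $X$ has fading memory of the corresponding output $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $X\to Y\to Z$ is a Markov chain, so is $Z\to Y\to X$. Hence (2)$\Rightarrow$(1) follows from Proposition~\ref{PropCriterion}.

Conversely, let $C=B^\Z$ and let $\nu'$ be the channel which, on input $y$, draws $W$ from $\pi(\phi(y))$ and outputs $Z_n=T^nW$. For every AMS input $Y$, $W$ is a lift of $Y$ by Lemma~\ref{LemUniversal}. So $(W^+,Z)$ and $(Y,Z)$ are AMS, and $\nu'$ is an AMS channel. By (1), $(W,X)$ is AMS for every AMS input $X$ of $\nu$. Lemma~\ref{LemBeta}, applied to $(Y,X)$, gives (F1). Condition (F2) holds because $B$ is countable.
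\end{proof}

\section{Cascades which are not AMS}\label{SecCounter}

The example of Proposition~\ref{PropClass}(2) disappears after a modification of the channel on a null set. The failure described now does not, since it occurs for a stationary ergodic source.

\begin{proposition}\label{PropCounter}
Let $\eta$ be a stationary ergodic source on a finite alphabet $B$.
\begin{enumerate}
\item If $\eta$ has zero entropy rate, every Markov chain $X\to Y\to Z$ such that $(X,Y)$ and $(Y,Z)$ are AMS and $\overline{P_Y}=\eta$ is AMS.
\item If $\eta$ has positive entropy rate, there are a stationary ergodic source $(U,Y)$ on $\{0,1\}\times B$ with $P_Y=\eta$, and a channel $[B,\nu',\{0,1\}]$ which is quasi-stationary, R-AMS and AMS, with the following property. If $(U,Y)$ is fed to the code $(u,b)\mapsto b$ followed by $\nu'$, the output $Z$ satisfies a.s.
\begin{equation}\label{EqOsc}
\liminf_{N\to\infty}\frac1N\sum_{n<N}1_{\{U_n\ne Z_n\}}=0,
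\quad
\limsup_{N\to\infty}\frac1N\sum_{n<N}1_{\{U_n\ne Z_n\}}=1 .
\end{equation}
This cascade is neither AMS, nor R-AMS, nor quasi-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Zero entropy rate means that $\overline Y_{-1}$ is a function of $\overline Y_0^\infty$. By induction the whole past is, so $\beta_n=0$ for all $n$. Proposition~\ref{PropCriterion} applies.

2) Let $W,W'$ have distribution $\hat\eta$, with $W^+=W'^+=Y$, and be conditionally independent given $Y$. Let $p(w)$ be the conditional probability under $\hat\eta$ of the letter $w_0$ given $w_1^\infty$. Given $W$, the probability that $W$ and $W'$ agree at times $-n,\dots,-1$ is $\prod_{j=1}^np(T^{-j}W)$. The entropy rate is $-\E\log p(W)>0$, so this product tends to $0$ a.s.\ by the ergodic theorem. Thus $W\ne W'$ a.s.

\emph{Markers.} The probability $\eta$ has no atom, since it is ergodic with positive entropy rate. For a set $O_i\subset B^\N$ of positive probability, $t_i=\min\{t\ge0:T^tY\in O_i\}$ is a.s.\ finite. Choose inductively such sets and integers $L_i\ge1$, for $i\ge1$, so that
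$$
P(t_i>L_i)\le2^{-i},\qquad\eta(O_{i+1})\le\frac{2^{-i}}{iL_i+1}.
$$
Then $P(t_{i+1}\le iL_i)\le2^{-i}$. By the Borel--Cantelli lemma, a.s.
\begin{equation}\label{EqLacunary}
t_{i+1}>i\max(t_i,1)\quad\text{for all large }i .
\end{equation}
For two-sided $w$, let $r_i(w)$ be the least $r\ge1$ such that $w_{-r}^\infty\in O_i$, and let $v_i(w)$ be the word $w_{-r_i(w)}^{-1}$. These are defined $\hat\eta$-a.e. Since $\sum_i\eta(O_i)<\infty$, a.e.\ each shift of $w$ lies in finitely many of the sets $\{w^+\in O_i\}$. In particular $r_i(w)\to\infty$ a.e.

\emph{A binary function.} Bits are added modulo $2$. Given maps $\chi_i$ from finite words to $\{0,1\}$, put
$$
f(w)=\sum_i1_{O_i}(w^+)\,\chi_i(v_i(w)),
$$
a finite sum a.e. Compare the $i$-th terms of $f(T^nW)$ and $f(T^nW')$ for $n\ge0$. If $T^nY\notin O_i$, both vanish. If $T^nY\in O_i$ and $n>t_i$, the previous visit to $O_i$ took place at a nonnegative time, so both terms are equal. Hence
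\begin{equation}\label{EqDiff}
f(T^nW)+f(T^nW')=\sum_{i:\,t_i=n}\epsilon_i,
\end{equation}
where $\epsilon_i=\chi_i(v_i(T^{t_i}W))+\chi_i(v_i(T^{t_i}W'))$. The two words in $\epsilon_i$ end at time $t_i-1$ and begin at times $-r_i(W)$ and $-r_i(W')$. For large $i$ they are distinct: either their lengths differ, or they cover a coordinate at which $W$ and $W'$ differ.

Choose all the values $\chi_i(v)$ as independent fair bits, independent of $(W,W')$. Given $(W,W')$, the $\epsilon_i$ with $i$ large are independent fair bits, so infinitely many equal $1$. By Fubini's theorem, there is a deterministic choice of $(\chi_i)$ for which a.s.\ infinitely many $\epsilon_i$ equal $1$. Fix such a choice.

\emph{The processes.} Let $U_0,Z_0$ be independent fair bits, independent of $(W,W')$, and put
$$
U_{n+1}=U_n+f(T^nW),\qquad Z_{n+1}=Z_n+f(T^nW').
$$
The map $S(w,u)=(Tw,u+f(w))$ preserves the product of $\hat\eta$ and the uniform distribution. So $(Y,U)$ and $(Y,Z)$ are stationary, and $U\to Y\to Z$ is a Markov chain by construction. By \eqref{EqLacunary} and \eqref{EqDiff}, for large $i$,
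$$
U_n+Z_n=U_0+Z_0+\epsilon_1+\dots+\epsilon_i\qquad(t_i<n\le t_{i+1}).
$$
The right-hand side takes each of the values $0$ and $1$ for infinitely many $i$, and $t_i/t_{i+1}\to0$. This proves \eqref{EqOsc}.

\emph{Ergodicity.} If $S$ were not ergodic, it would have a nonzero real invariant function $(-1)^uG(w)$. Then $|G|$ is constant, and the sign of $G$ gives a binary function $g$ with $f=g+g\circ T$ a.e. Hence $U_n+Z_n+g(T^nW)+g(T^nW')$ does not depend on $n$. If a binary function $g'$ depends on finitely many coordinates, then $g'(T^nW)=g'(T^nW')$ for large $n$. By the ergodic theorem for $W$ and for $W'$, the set of $n$ with $g(T^nW)\ne g(T^nW')$ has upper density at most $2\hat\eta(g\ne g')$. This bound can be made arbitrarily small, so $U_n+Z_n$ is constant outside a set of density zero. This contradicts \eqref{EqOsc}. Thus $S$ and $(U,Y)$ are ergodic.

\emph{The channel.} Let $\Gamma$ be the invariant set of sequences whose word frequencies exist and are those of $\eta$. Let $\nu_0(y)=P_{Z|Y=y}$ on $\Gamma$, and let $\nu_0(y)$ be the point mass at $000\dots$ elsewhere. By ergodic decomposition, the restriction to $\Gamma$ of a stationary source is a multiple of $\eta$. So $\nu_0$ is quasi-stationary. The channel $\nu'=\nu_0\circ\phi$ equals $\nu_0$ a.e.\ for every stationary source. It is therefore quasi-stationary and R-AMS, and $\eta\nu'=P_{YZ}$. It is AMS by Proposition~\ref{PropClass}(3).

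Ergodic averages converge a.s.\ for an AMS process. By \eqref{EqOsc}, the hookup of the stationary source $(U,Y)$ with the cascade is not AMS.
\end{proof}

\section{Stationary mean of a cascade}\label{SecMean}

This section shows that, without any memory condition, a cascade still has a stationary mean on rectangles.

Let $X^0\to X^1\to\dots\to X^r$ be a Markov chain of one-sided processes with distribution $Q$, such that each $P_i=P_{X^{i-1}X^i}$ is AMS. This is the case when an AMS source is fed to $r$ AMS channels in cascade. Let $W^0\to\dots\to W^r$ be the Markov chain of two-sided processes whose consecutive pairs have distributions $\hat P_i$. It is stationary, because the two-sided conditional distributions commute with the shift. Let $J$ be the distribution of its restriction to nonnegative times.

\begin{proposition}\label{PropMean}
Assume that the alphabets of $X^1,\dots,X^{r-1}$ are countable, or that all the $P_i$ are R-AMS. Then there is a stationary probability $Q^*\ll J$ such that
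$$
\lim_{N\to\infty}\frac1N\sum_{n<N}Q(T^{-n}F)=Q^*(F)
$$
for every $F=F_0\times\dots\times F_r$, where the $F_i$ are arbitrary measurable sets of sequences. If $J$ is ergodic, then $Q^*=J$.
\end{proposition}

The proof uses the following lemma, which trades conditioning on a one-sided process for conditioning on the two-sided one.

\begin{lemma}\label{LemCond}
Let $T$ be an invertible probability-preserving map and let $Y_k=Y_0\circ T^k$, $k\in\Z$, be a process with standard alphabet. Put $\mathcal Y_k=\sigma(Y_k^\infty)$ and $\mathcal Y=\sigma(Y_{-\infty}^\infty)$. For every indicator function $f$ and every measurable $\psi$ with $|\psi|\le1$, there is $\psi'$ with $|\psi'|\le1$ such that
$$
\E[\psi\cdot f\circ T^n\,|\,\mathcal Y_0]-\E[\psi'\cdot f\circ T^n\,|\,\mathcal Y]\longrightarrow0\quad\text{in }L^1 .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LemCond}]
Put $Z_n=f\circ T^n$, $\mathcal G_k=\bigcap_n\sigma(Y_k^\infty,Z_n^\infty)$ and $\mathcal G=\bigvee_k\mathcal G_k$. Then $\mathcal G_k=T^{-k}\mathcal G_0$ increases as $k$ decreases, and $\mathcal G$ is invariant and contains $\mathcal Y$. The first step is to show that
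\begin{equation}\label{EqPinsker}
\E[g|\mathcal Y]=\E[g|\mathcal Y_0]\quad\text{for every bounded }\mathcal G_0\text{-measurable }g .
\end{equation}
By the chain rule, $H(Z_0|Z_1^\infty,\mathcal Y)$ and $H(Z_0|Z_{-\infty}^{-1},\mathcal Y)$ are both equal to $h=\lim_m\frac1mH(Z_1^m|\mathcal Y)$. For $m>n$, stationarity gives
\begin{align*}
I(Z_n^m;Y_{-1}|\mathcal Y_0)
&=H(Z_n^m|\mathcal Y_0)-H(Z_{n+1}^{m+1}|\mathcal Y_0)\\
&=H(Z_n|Z_{n+1}^m,\mathcal Y_0)-H(Z_{m+1}|Z_{n+1}^m,\mathcal Y_0)\\
&=H(Z_0|Z_1^{m-n},\mathcal Y_{-n})-H(Z_0|Z_{n-m}^{-1},\mathcal Y_{-m-1}).
\end{align*}
Letting $m\to\infty$ yields $I(Z_n^\infty;Y_{-1}|\mathcal Y_0)=H(Z_0|Z_1^\infty,\mathcal Y_{-n})-h$, which tends to $0$ as $n\to\infty$. Hence $\mathcal G_0$ and $Y_{-1}$ are conditionally independent given $\mathcal Y_0$. After a shift, since $\mathcal G_0\subset\mathcal G_{-k}$, this gives $\E[g|\mathcal Y_{-k-1}]=\E[g|\mathcal Y_{-k}]$ for all $k\ge0$. The martingale theorem gives \eqref{EqPinsker}.

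Put $\psi'=\E[\psi|\mathcal G_0]$ and write $\approx$ when the difference tends to $0$ in $L^1$. By the reverse martingale theorem, $\E[\psi|Y_0^\infty,Z_n^\infty]\approx\psi'$. Also $\E[Z_n|\mathcal G_0]\approx\E[Z_n|\mathcal G]$, because the difference has the same norm as $\E[f|\mathcal G_{-n}]-\E[f|\mathcal G]$. Using \eqref{EqPinsker} for the second equality,
\begin{align*}
\E[\psi Z_n|\mathcal Y_0]
&\approx\E[\psi'Z_n|\mathcal Y_0]
=\E\big[\psi'\,\E[Z_n|\mathcal G_0]\,\big|\,\mathcal Y_0\big]
=\E\big[\psi'\,\E[Z_n|\mathcal G_0]\,\big|\,\mathcal Y\big]\\
&\approx\E\big[\psi'\,\E[Z_n|\mathcal G]\,\big|\,\mathcal Y\big]
=\E[\psi'Z_n|\mathcal Y].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMean}]
Let $J^+$ be the distribution of the Markov chain of one-sided processes whose consecutive pairs have distributions $\overline{P_i}$. It need not be stationary. Let $\kappa_i^+$ be its $i$-th transition kernel.

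\emph{Reduction to $J^+$.} Suppose that the intermediate alphabets are countable. For $i\ge2$, Lemma~\ref{LemSing}(b) and (d) give
$$
\E\,s\big(P_{T^kX^i|X^{i-1}}\,\big|\,\kappa_i^+(T^kX^{i-1})\big)\le s(T^kP_i|\overline{P_i}).
$$
Adding the processes one at a time with Lemma~\ref{LemSing}(a),
$$
s(T^kQ|J^+)\le\sum_{i=1}^rs(T^kP_i|\overline{P_i}),
$$
and the right-hand side tends to $0$ as $k\to\infty$. For $k=0$ these inequalities hold for all alphabets, and the right-hand side vanishes if the $P_i$ are R-AMS. In both cases, for each $\epsilon>0$ there are $k$ and $\Phi$ such that
\begin{equation}\label{EqApprox}
\|T^kQ-\Phi J^+\|<\epsilon,
\end{equation}
where $\Phi$ is a finite linear combination of products $q=\prod_iq_i(x^i)$ with $|q_i|\le1$. Indeed, such combinations are dense in $L^1(J^+)$.

\emph{One product.} Fix such a product $q$ and a rectangle $F$. Regard $q_i$ and $1_{F_i}$ as functions of $(W^i)^+$, and put $f_i=\prod_{j\ge i}1_{F_j}$. Define
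$$
v_n^r=q_r\cdot1_{F_r}\circ T^n,\qquad
v_n^i=q_i\cdot1_{F_i}\circ T^n\cdot\E[v_n^{i+1}|(W^i)^+].
$$
Each conditional expectation here is an integration against $\kappa_{i+1}^+$, so that $\int q\cdot1_F\circ T^n\,dJ^+=\E\,v_n^0$.

By downward induction on $i$, there is a function $\psi_i$ of $(W^i,\dots,W^r)$ with $|\psi_i|\le1$ and
\begin{equation}\label{EqInduction}
v_n^i\approx\E[\psi_i\cdot f_i\circ T^n\,|\,W^i].
\end{equation}
For $i=r$, take $\psi_r=q_r$. If \eqref{EqInduction} holds for $i+1$, the Markov property and Lemma~\ref{LemCond}, applied to the system $(W^i,\dots,W^r)$, give
$$
\E[v_n^{i+1}|(W^i)^+]\approx\E[\psi_{i+1}\cdot f_{i+1}\circ T^n\,|\,(W^i)^+]
\approx\E[\psi'\cdot f_{i+1}\circ T^n\,|\,W^i].
$$
Then \eqref{EqInduction} holds for $i$ with $\psi_i=q_i\psi'$.

It follows that $\int q\cdot1_F\circ T^n\,dJ^+-\E[\psi_0\cdot f_0\circ T^n]\to0$. By the ergodic theorem, the Ces\`aro means of the second term converge. Their limit is at most $\E f_0=J(F)$ in absolute value.

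\emph{Conclusion.} By linearity, for every finite disjoint union $F$ of rectangles, the Ces\`aro means of $(\Phi J^+)(T^{-n}F)$ converge to a number of absolute value at most $c\,J(F)$, where $c$ depends only on $\Phi$. Since $\epsilon$ is arbitrary in \eqref{EqApprox}, the Ces\`aro means of $Q(T^{-n}F)$ converge too. Their limit satisfies
$$
Q^*(F)\le\epsilon+c(\epsilon)\,J(F)\quad\text{for every }\epsilon>0 .
$$
So the finitely additive, shift-invariant set function $Q^*$ is continuous at $\emptyset$ and extends to a stationary probability. The inequality extends to all measurable sets by the monotone class theorem, which gives $Q^*\ll J$. A stationary probability dominated by a stationary ergodic one is equal to it.
\end{proof}

By Proposition~\ref{PropCounter}, the convergence does not extend to all measurable sets, even for $r=2$ and finite alphabets. In that example the expected error frequency converges, whereas the error frequency itself oscillates between $0$ and $1$.

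\appendix
\section{Proof of Lemma \ref{LemUniversal}}\label{AppUniversal}

For a word $v$, let $p_y(v)$ be the limiting frequency of $v$ in $y$, when it exists. Put
$$
g(b,y)=\lim_{n\to\infty}\frac{p_y(by_0^n)}{p_y(y_0^n)}
$$
if all these quantities are defined and form a probability on $B$. Otherwise let $g(\cdot,y)$ be a fixed probability. If $\eta$ is stationary and ergodic, the ergodic theorem and the martingale theorem show that $g(\cdot,y)$ is the conditional distribution under $\hat\eta$ of $w_{-1}$ given $w^+=y$. Thus
\begin{equation}\label{EqG}
\eta(F)=\int\sum_bg(b,y)\,1_F(by)\,\eta(dy).
\end{equation}
By ergodic decomposition, \eqref{EqG} holds for every stationary $\eta$. Let $\pi(y)$ be the distribution of the two-sided sequence obtained from $y$ by prefixing letters one after another according to $g$. If $y$ has distribution $\eta$, so has each $w_{-n}^\infty$. This proves statement 3.

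Let $G$ be the set of $y$ such that $g(y_n,T^{n+1}y)>0$ for all $n\ge0$. By \eqref{EqG}, $G$ has probability one for every stationary source. Every sequence of $G$ can be prefixed by a letter so as to remain in $G$. If $T^ky\in G$ for some $k$, take the least such $k$, and let $\phi(y)=vT^ky$, where $v$ is the first word in a fixed enumeration of $B^k$ for which this sequence lies in $G$. Otherwise let $\phi(y)=y$. The map $\phi$ is measurable and is the identity on $G$. This proves statement 1.

Let $Y$ be AMS with distribution $\eta$ and put $\eta'=P_{\phi(Y)}$. Then $\eta'$ is AMS with mean $\overline\eta$. Since $TG\subset G$, the set $\bigcup_kT^{-k}G$ is invariant. It has probability one for $\overline\eta$, hence for $\eta$, so $\eta'(G)=1$.

Let $F\subset G$ be measurable with $\overline\eta(F)=0$. The set $T^nF=\bigcup_{v\in B^n}\{y:vy\in F\}$ is measurable. Iterating \eqref{EqG},
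$$
0=\overline\eta(F)=\int\sum_{v\in B^n}g_n(v,y)\,1_F(vy)\,\overline\eta(dy),
$$
where $g_n(v,y)$ is a product of values of $g$ which is positive when $vy\in G$. Hence $\overline\eta(T^nF)=0$, and by Lemma~\ref{LemAMS}
$$
\eta'(F)\le(T^n\eta')(T^nF)\le s(T^n\eta'|\overline\eta)\longrightarrow0 .
$$
This proves statement 2. \qed

\end{document}
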